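# How many clusters does the linearity condition need? A sharp Gaussian regularity lemma for cluster-based Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62G05; secondary 62H30, 60E15

*Keywords:* Sliced Inverse Regression (SIR); Linearity condition; Clustering; Negentropy; Log-concave distribution

**Abstract.** Cluster-based Sliced Inverse Regression rests on the premise that the predictor space can be cut into a moderate number of clusters in which the linearity condition nearly holds. We determine how many clusters this takes. Let $J<\infty$ be the Kullback–Leibler divergence of the predictor from the normal law with the same mean and covariance. We prove that $\exp(C(1+J)/\varepsilon)$ clusters suffice to make every standardized projection of a given dimension $\varepsilon$-close to normal, in a Wasserstein-type distance and on average over the clusters. The constant depends only on the dimension of the projections, and the density need not be smooth. For $J\ge1$ and small $\varepsilon$, the order of the exponent is optimal in the worst case, even if only linearity against Lipschitz functions of one index is required. For log-concave predictors in $\mathbb R^p$, $e^{O(p)}$ clusters give linearity in mean square to any fixed average accuracy, and the cube needs exponentially many once the accuracy is small. Sample versions of the general result use an exhaustive search over partitions. For bounded $J$, a well-conditioned covariance, smooth slice probabilities and a rank condition, we also obtain a pooled estimator of the dimension reduction space that is consistent whenever $n/p\to\infty$, without the linearity condition.

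## 1. Introduction

Consider a response $y$ and a predictor $\mathbf x\in\mathbb R^p$ with mean $\mu$ and nonsingular covariance matrix $\Sigma$. The dimension reduction model is

$$y=\Phi(B'\mathbf x,\epsilon),\tag{1}$$

where $\Phi$ is unknown, $\epsilon$ is independent of $\mathbf x$, and $B$ is a $p\times K$ matrix of rank $K<p$. The target is the effective dimension reduction (e.d.r.) space $E=\mathrm{Span}(B)$. Sliced Inverse Regression (Li, 1991) finds directions in $E$ under the linearity condition

$$\mathbb E(b'\mathbf x\mid B'\mathbf x)\ \text{ is affine in } B'\mathbf x\text{ for all } b.\tag{2}$$

As $B$ is unknown, one would like (2) for every $B$, which forces $\mathbf x$ to be elliptical (Eaton, 1986).

In high dimension, under suitable assumptions, *most* projections are nearly normal (Diaconis & Freedman, 1984; Klartag, 2007) and nearly satisfy (2) (Hall & Li, 1993; Steinberger & Leeb, 2018). The exceptions matter: for independent non-normal coordinates they include sparse directions. Other methods avoid (2) by estimating more of the model (Xia, Tong, Li, & Zhu, 2002; Li & Dong, 2009; Ma & Zhu, 2012).

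Li, Cook, and Nachtsheim (2004) for least squares, and Kuentz and Saracco (2010) for SIR, proposed to obtain (2) approximately by clustering the predictors. The theory of Kuentz and Saracco assumes that it holds exactly in every cluster. The mixture approach of Luo and Guo (2023) makes the same assumption on each component. This leaves open whether suitable clusters exist for a general predictor, and how many are needed.

The answer depends on the negentropy

$$J(\mathbf x)=\mathrm{KL}\big(\mathrm{law}(\mathbf x)\,\|\,\mathcal N(\mu,\Sigma)\big),$$

a classical projection pursuit index (Huber, 1985). Measure the failure of (2) in a cluster against Lipschitz functions, in the worst direction, and average over the clusters. We prove that, for $J\ge1$ and $c\ge2$,

$$\sup_{p>K}\ \sup_{J(\mathbf x)\le J}\ \inf_{\text{at most }c\text{ clusters}}\ (\text{average failure})\ \asymp\ \min\Big(1,\frac J{\log c}\Big),\tag{3}$$

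with constants depending only on $K$. The upper bound follows from a stronger statement, a Gaussian regularity lemma: in a typical cluster, *all* low-dimensional projections are nearly normal.

The closest results known to us are the entropy-efficient decompositions of Eldan (2020), whose components have small covariance, and of Austin (2020), whose components are close to product measures. Neither makes the projections normal. Lemma 1 below adapts the density increment behind the decomposition of discrete sources into dense sources (Göös, Lovett, Meka, Watson, & Zuckerman, 2016; Coretti, Dodis, Guo, & Steinberger, 2018). Where those authors fix coordinates, we change the reference normal law. Optimizing over normal laws also appears in the work of Bobkov (2011) on convex bodies.

Section 2 proves (3) and a sample version of the upper bound. Section 3 removes the Lipschitz restriction for log-concave predictors. Section 4 treats the pooled estimator when $J$ is bounded, and Section 5 concludes. Three technical proofs are placed in the Appendix.

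## 2. Approach for general predictors

We write $G_d$ for a standard normal vector of $\mathbb R^d$, independent of everything else, and $\gamma_d$ for its law. Let $\mathcal U_d$ be the set of $p\times d$ matrices with orthonormal columns, and let $\mathbf z=\Sigma^{-1/2}(\mathbf x-\mu)$. Constants $C_d$ depend only on $d$ and may change from line to line.

The *linearity defect* is

$$\ell_K(\mathbf x)=\sup\big|\mathbb E[(b'\mathbf z)\,\varphi(U'\mathbf z)]\big|,$$

where the supremum is over $U\in\mathcal U_K$, unit vectors $b$ with $U'b=0$, and 1-Lipschitz functions $\varphi$. It vanishes exactly when (2) holds for every $B$.

Let $\Psi_d$ be the class of locally Lipschitz $\psi:\mathbb R^d\to\mathbb R$ with $\psi(0)=0$ and $|\nabla\psi(u)|\le1+|u|$ almost everywhere. Put

$$D_d(\zeta,\tilde\zeta)=\sup_{U\in\mathcal U_d,\ \psi\in\Psi_d}\big|\mathbb E\psi(U'\zeta)-\mathbb E\psi(U'\tilde\zeta)\big|,\qquad\Delta_d(\mathbf x)=D_d(\mathbf z,G_p).$$

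The *normality defect* $\Delta_d$ dominates the Wasserstein distance $W_1(U'\mathbf z,G_d)$ for every $U$. It is at most $3d$, and we set it equal to $3d$ when the covariance is singular. Both defects are affine invariant. The test function $v(\varphi(u)-\varphi(0))$ gives the second inequality in

$$\ell_1\le\ell_K\le\Delta_{K+1}.\tag{4}$$

A *label* is a finitely valued random variable defined jointly with $\mathbf x$. Its value $j$ has probability $\pi_j$, and $\mathbf x^{(j)}$ has the corresponding conditional law. Values of probability zero are omitted. A partition of $\mathbb R^p$ is a label that is a function of $\mathbf x$.

### 2.1. Population version

**Theorem 1 (Gaussian regularity lemma).** *Let $J(\mathbf x)<\infty$. For every integer $c\ge2$, there is a partition of $\mathbb R^p$ into at most $c$ Borel sets such that, for all $d\le p$,*

$$\sum_j\pi_j\,\Delta_d(\mathbf x^{(j)})\le C_d\,\frac{1+J(\mathbf x)}{\log c}.$$

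By (4), the linearity defect obeys the same bound. The partition does not depend on the response or on $K$.

The proof rests on the following notion. Let $0<\delta\le1/2$, and let all normal densities be nondegenerate. A function $q\ge0$ of finite positive integral is *$\delta$-regular* with respect to a normal density $g$ if

$$\int q\,\min\Big(1,\lambda\frac{\tilde g}{g}\Big)\le\lambda^{1-\delta}\int q\tag{5}$$

for every normal density $\tilde g$ and every $0<\lambda\le(1+\delta)^{-1/2}$. Every $\lambda\le1/2$ is allowed. We first show that large regular pieces exist, and then that their projections are nearly normal.

**Lemma 1.** *Let $0\le q\le Ag$, where $g$ is a normal density and $m=\int q>0$. There is a function $0\le q_*\le q$, $\delta$-regular with respect to some normal density, with $\int q_*\ge m(m/A)^{1/\delta}$.*

**Proof.** Start from $(q_0,g_0)=(q,g)$. If $(q_k,g_k)$ violates (5) for some $(\lambda,\tilde g)$, set

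$$q_{k+1}=q_k\min(1,\lambda\tilde g/g_k),\qquad g_{k+1}=\tilde g.$$

Let $\Lambda_k$ be the product of the first $k$ values of $\lambda$. By induction,

$$q_k\le A\Lambda_kg_k,\qquad\int q_k\ge m\Lambda_k^{1-\delta}.$$

Integrating the first inequality and comparing it with the second gives $\Lambda_k\ge(m/A)^{1/\delta}$. Since $\Lambda_k\le(1+\delta)^{-k/2}$, the process stops. The last function is regular and has integral at least $m\Lambda_k$. □

**Lemma 2.** *Let $q$ be $\delta$-regular with respect to the density of $\mathcal N(a,S)$. Let $\mathbf x$ have density proportional to $q$, and put $\zeta=S^{-1/2}(\mathbf x-a)$. Then*

$$\mathbb P(e'\zeta\ge t)\le2e^{-t^2/4}\qquad\text{for all unit vectors }e\text{ and }t\ge0,\tag{6}$$

*and $D_d(\zeta,G_p)\le C_d\delta$.*

**Proof.** By affine invariance we take $g$ standard. We apply (5) to three families of normal laws.

*Step 1: Translations.* Take $\tilde g$ of law $\mathcal N(te,I_p)$ and $\lambda=\exp(-t^2/2)$. Then $\lambda\tilde g/g\ge1$ on $\{e'\zeta\ge t\}$. If $\lambda\le1/2$, (5) bounds the probability of this event by $\lambda^{1-\delta}\le\exp(-t^2/4)$. Otherwise (6) is trivial.

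By (6), $D_d(\zeta,G_p)\le C_d$. We may therefore assume $\delta\le1/(4d)$.

*Step 2: Small contractions.* Let $\tilde g$ be centered, with variance $(1+\delta)^{-1}$ along $e$ and standard on $e^\perp$. With $\lambda=(1+\delta)^{-1/2}$, (5) reads

$$\mathbb E\exp\big(-\delta(e'\zeta)^2/2\big)\le(1+\delta)^{-(1-\delta)/2}.$$

Jensen's inequality gives

$$\mathbb E(e'\zeta)^2\ge(1-\delta)\,\delta^{-1}\log(1+\delta)\ge1-2\delta.\tag{7}$$

*Step 3: Mehler kernels.* Fix $U\in\mathcal U_d$ and put $u=U'\zeta$. For $0<s<1$ and $\rho=\sqrt{1-s^2}$, the density of $\rho u+sG_d$ with respect to $\gamma_d$ is $R_s(v)=\mathbb E\,k_s(v,u)$, where

$$k_s(v,u)=s^{-d}\exp\Big(\frac{|v|^2}2-\frac{|v-\rho u|^2}{2s^2}\Big).$$

This kernel is symmetric in $(v,u)$. Hence $k_s(v,U'\zeta)=\tilde g(\zeta)/g(\zeta)$, with $\tilde g$ of law $\mathcal N(\rho Uv,\ I_p-\rho^2UU')$.

Take $\lambda=\frac12s^d\exp(-|v|^2/2)$. Then $\lambda\tilde g/g\le1$, and (5) becomes

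$$R_s(v)\le\lambda^{-\delta}=\exp(\delta\omega(v)),\qquad\omega(v)=\log2+d\log(1/s)+|v|^2/2.$$

As $\delta\le1/(4d)$, it follows that

$$(R_s-1)_+\le\delta\omega\exp(\delta\omega)\le C_d\,\delta\,s^{-1/2}(1+|v|^2)\exp(|v|^2/8).$$

On the other hand, (7) gives

$$\int(1+|v|^2)(R_s-1)\,d\gamma_d=\rho^2(\mathbb E|u|^2-d)\ge-2d\delta.$$

Using $|t|=2t_+-t$, we obtain

$$\int(1+|v|^2)\,|R_s-1|\,d\gamma_d\le C_d\,\delta\,s^{-1/2}.\tag{8}$$

*Step 4: Removing the smoothing.* Let $P_t\psi(v)=\mathbb E\psi(\rho_tv+s_tG_d)$ be the Ornstein–Uhlenbeck semigroup, where $\rho_t=\exp(-t)$ and $s_t^2=1-\rho_t^2\le2t$. For $\psi\in\Psi_d$, the gradient bound and $1-\rho_t\le s_t$ give

$$|\psi(v)-P_t\psi(v)|\le C_d\,s_t(1+|v|^2).$$

Since $\psi-P_t\psi$ has $\gamma_d$-mean zero, (8) yields

$$\big|\mathbb E(P_t\psi-P_{2t}\psi)(u)\big|=\Big|\int(\psi-P_t\psi)(R_{s_t}-1)\,d\gamma_d\Big|\le C_d\,\delta\,t^{1/4}.$$

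Summing over $t=2^{-k}$, $k\ge1$, gives $|\mathbb E\psi(u)-\mathbb EP_1\psi(u)|\le C_d\delta$. A last application of (8) gives $|\mathbb EP_1\psi(u)-\mathbb E\psi(G_d)|\le C_d\delta$. □

**Lemma 3.** *Every $\zeta$ with finite second moments satisfies $\Delta_d(\zeta)\le C_dD_d(\zeta,G_p)$.*

**Proof.** Put $D=D_d(\zeta,G_p)$. Since $\Delta_d\le3d$, we may assume $D<1/10$. The test functions $u_1$ and $u_1^2/2$ give $|\mathbb E\zeta|\le D$ and $\|\mathbb V(\zeta)-I_p\|\le3D$ in operator norm. The standardized vector $\mathbf z$ satisfies

$$\mathbf z-\zeta=(I_p-\mathbb V(\zeta)^{1/2})\mathbf z-\mathbb E\zeta,$$

so $\mathbb E|U'(\mathbf z-\zeta)|^2\le10dD^2$. We conclude with $|\psi(u)-\psi(v)|\le(1+|u|+|v|)|u-v|$ and the Cauchy–Schwarz inequality. □

We now exhaust the density by regular pieces. To reach the optimal count, we let $\delta$ increase as the remaining mass decreases.

**Proposition 1.** *Let $\mathbf x$ have density $f$ and $J(\mathbf x)<\infty$. For $c\ge2$, we can write $f=f_0+f_1+\dots+f_N$, with $f_j\ge0$ and $N\le\sqrt c$, so that $f_j$ is $\delta_j$-regular for $j\ge1$ and the masses $\pi_j=\int f_j$ satisfy*

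$$\frac{\pi_0}2+\sum_{j\ge1}\pi_j\delta_j\le\frac{9(1+J(\mathbf x))}{\log c}.$$

**Proof.** Let $g$ be the density of $\mathcal N(\mu,\Sigma)$, and put $l=\log(f/g)$ and $M=\frac13\log c$. Since $f\log(g/f)\le g/e$, we have $\mathbb E\,l(\mathbf x)_+\le J(\mathbf x)+1/e$. For $0<m\le1$, define

$$T(m)=\min\{t\ge0:\mathbb P(l(\mathbf x)>t)\le m/2\},\qquad\delta(m)=\frac{T(m)+\log(2/m)}M.$$

The function $\delta(\cdot)$ is nonincreasing. Since $\int_0^1T(m)\,dm\le2\,\mathbb E\,l(\mathbf x)_+$,

$$\int_0^1\delta(m)\,dm\le\frac{3(1+J(\mathbf x))}M.\tag{9}$$

Start with the remainder $r=f$, and let $m$ denote its current mass. Stop if $m=0$ or $\delta(m)>1/2$.

Otherwise, $r\,\mathbb I\{l\le T(m)\}$ has mass at least $m/2$ and is bounded by $e^{T(m)}g$. Lemma 1 extracts from it a $\delta(m)$-regular piece of mass at least

$$\frac m2\Big(\frac m2e^{-T(m)}\Big)^{1/\delta(m)}=\frac m2e^{-M}\ge e^{-3M/2}=c^{-1/2}.$$

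The inequality holds because $\delta(m)\le1/2$ implies $\log(2/m)\le M/2$. Subtract this piece from $r$ and repeat.

There are at most $\sqrt c$ steps. Let $f_0$ be the final remainder. If $m_j$ is the mass before step $j$, monotonicity gives

$$\pi_j\delta_j\le\int_{m_j-\pi_j}^{m_j}\delta(m)\,dm,\qquad\frac{\pi_0}2\le\int_0^{\pi_0}\delta(m)\,dm.$$

Summing and applying (9) completes the proof. □

The pieces $f_j$ may overlap, so they define a randomized label. The next lemma removes the randomization, in the spirit of Dvoretzky, Wald, and Wolfowitz (1951). For use in Section 3, it also covers the total variation defect

$$\tau_d(\mathbf x)=\sup_{U\in\mathcal U_d}\mathrm{TV}(U'\mathbf z,G_d).$$

**Lemma 4.** *Let $\mathbf x$ have a density and finite second moments. For every label, there is a sequence of Borel partitions with the same number of clusters along which $\pi_j$, $\Delta_d(\mathbf x^{(j)})$ for $d\le p$, and $\tau_d(\mathbf x^{(j)})$ for $d<p$ converge to their values for that label.*

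Lemma 4 is proved in the Appendix.

**Proof of Theorem 1.** Given $\mathbf x$, draw the label $j$ with probability $f_j(\mathbf x)/f(\mathbf x)$. It takes at most $\lfloor\sqrt c\rfloor+1\le c$ values. By Lemmas 2 and 3, its average normality defect is at most $3d\pi_0+C_d\sum_{j\ge1}\pi_j\delta_j$. Apply Proposition 1 and Lemma 4. □

### 2.2. Sample version

The construction above uses $f$, but the defect of a partition of the sample depends only on the observed predictors. Consider a partition of $\mathbf x_1,\dots,\mathbf x_n$ into clusters of sizes $n_j$. Put $\hat\pi_j=n_j/n$, and let $\hat{\mathbf x}^{(j)}$ be uniform on cluster $j$, with mean $\bar{\mathbf x}_j$ and covariance $\hat\Sigma_j$.

Among all partitions into at most $c_n=\lfloor\sqrt{n/p}\rfloor$ clusters, select one that minimizes

$$\sum_j\hat\pi_j\,\Delta_{K+1}(\hat{\mathbf x}^{(j)}),$$

breaking ties by a fixed rule. Denote the minimum by $\mathcal D_n$.

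Given slices $S_1,\dots,S_H$ of the response, define, whenever $\hat\Sigma_j$ is nonsingular,

$$\hat v_{jh}=\hat\Sigma_j^{-1}\,\frac1{n_j}\sum_{i\in\text{cluster }j}(\mathbf x_i-\bar{\mathbf x}_j)\,\mathbb I\{y_i\in S_h\}.\tag{10}$$

The SIR directions of cluster $j$ with nonzero eigenvalue are linear combinations of these vectors. We write $\mathrm{dist}_j$ for the distance in the norm $(v'\hat\Sigma_jv)^{1/2}$.

### 2.3. Asymptotic theory

We use two assumptions.

(A1) The pairs $(y_i,\mathbf x_i)$ are independent copies from model (1), and $J(\mathbf x)<\infty$.

(A2) The slices are fixed. With the normalization $B'\Sigma B=I_K$, the functions $\varphi_h(u)=\mathbb P(y\in S_h\mid B'\mathbf x=u)$ are $L$-Lipschitz.

**Theorem 2.** *Under* (A1), *for $n\ge4p$,*

$$\mathbb E\,\mathcal D_n\le C_K\,\frac{1+J(\mathbf x)}{\log(n/p)}.$$

*If* (A2) *also holds, then for each $h$, summing over the clusters with nonsingular covariance,*

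$$\mathbb E\sum_j\hat\pi_j\,\mathrm{dist}_j(\hat v_{jh},E)\le C_K(1+L)\Big(\frac{1+J(\mathbf x)}{\log(n/p)}\Big)^{1/2}.$$

The premise of cluster-based SIR can therefore be met from the data when $n/p\to\infty$ and $J(\mathbf x)=o(\log(n/p))$. The proof uses the following uniform law of large numbers, established in the Appendix.

**Lemma 5.** *Let $\zeta$ satisfy (6), and let $\hat\zeta$ have the empirical law of $n\ge p$ independent copies. Then $\mathbb E\,D_d(\hat\zeta,\zeta)\le C_d(p/n)^{\kappa}$, where $\kappa=1/(6d+6)$.*

**Proof of Theorem 2.** Put $d=K+1$, and label the observations at random according to Proposition 1 with $c=c_n$. Given the labels, cluster $j$ is an independent sample from $f_j/\pi_j$. For $j\ge1$, Lemmas 2, 3 and 5 bound its expected defect by $C_d(\delta_j+(p/n_j)^\kappa)$. This bound is trivial if $n_j<p$. By concavity,

$$\sum_j\hat\pi_j(p/n_j)^\kappa\le(c_np/n)^\kappa\le(p/n)^{\kappa/2}.$$

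Cluster $0$ contributes at most $3d\pi_0$ in expectation. The selected partition does at least as well as this one, and $\log c_n\ge\frac14\log(n/p)$. The first assertion follows.

Now take the selected partition and condition on the predictors. The vector $\hat\Sigma_j^{1/2}\hat v_{jh}$ has mean $n_j^{-1}\sum_i\mathbf z_i\varphi_h(B'\mathbf x_i)$, where the $\mathbf z_i$ are standardized within the cluster. Its covariance has trace at most $p/n_j$.

Let $U$ be an orthonormal basis of $\hat\Sigma_j^{1/2}E$. Then $\varphi_h(B'\mathbf x_i)$ is an $L_j$-Lipschitz function of $U'\mathbf z_i$, with $L_j=L\|B'\hat\Sigma_jB\|^{1/2}$. Hence

$$\mathbb E[\mathrm{dist}_j(\hat v_{jh},E)\mid\mathbf x_1,\dots,\mathbf x_n]\le L_j\,\ell_K(\hat{\mathbf x}^{(j)})+\sqrt{p/n_j}.$$

The within-cluster covariance is dominated by the total covariance, so $\mathbb E\sum_j\hat\pi_jL_j^2\le KL^2$. Moreover,

$$\sum_j\hat\pi_j\ell_K(\hat{\mathbf x}^{(j)})^2\le3d\,\mathcal D_n,\qquad\sum_j\hat\pi_j\sqrt{p/n_j}\le(p/n)^{1/4}.$$

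The Cauchy–Schwarz inequality gives the second assertion. □

### 2.4. Optimal number of clusters

Linearity is weaker than normality, so one might hope to obtain it with far fewer clusters. In the worst case this is not possible.

**Theorem 3.** *There are absolute constants $\kappa_0,C>0$ with the following property. For $J\ge1$, $c\ge2$ and $p\ge C\max(J,(\log c)^2/J)$, there is a predictor in $\mathbb R^p$, with a smooth positive density and $J(\mathbf x)\le J$, for which every label with at most $c$ values satisfies*

$$\sum_j\pi_j\,\ell_1(\mathbf x^{(j)})\ge\kappa_0\min\Big(1,\frac J{\log c}\Big).$$

**Proof.** Let $\chi(t)=\cos t-e^{-1/2}$, which is orthogonal to $1$ and $t$ under $\gamma_1$.

*Step 1: An inequality in the plane.* We claim that there is $C_0\ge1$ such that every pair $(u,v)$ with $k=\mathrm{KL}(\mathrm{law}(u,v)\|\gamma_2)<\infty$ satisfies

$$\mathbb E[v\chi(u)]\le C_0\big(\ell_1(u,v)+k\big).\tag{11}$$

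Let $\psi$ be one of the functions

$$u,\quad v,\quad u^2-1,\quad v^2-1,\quad uv,\quad\chi(u),\quad u\chi(u),\quad v\chi(u).$$

Each is centered under $\gamma_2$ and satisfies $\log\int e^{t\psi}d\gamma_2\le Ct^2$ for $|t|\le t_0$. The entropy inequality $t\,\mathbb E\psi\le k+\log\int e^{t\psi}d\gamma_2$, with $|t|=\min(t_0,\sqrt k)$, gives $|\mathbb E\psi|\le C(\sqrt k+k)$. This proves (11) when $k$ exceeds a small constant $k_0$.

If $k\le k_0$, both variances lie in $[1/2,2]$. The least squares decomposition $v=\alpha+\beta u+r$ then has $|\alpha|+|\beta|\le C\sqrt k$. The standardized versions of $u$ and $r$ are orthonormal, and $\chi$ is 1-Lipschitz. Therefore

$$\mathbb E[v\chi(u)]=\alpha\,\mathbb E\chi(u)+\beta\,\mathbb E[u\chi(u)]+\mathbb E[r\chi(u)]\le Ck+2\ell_1(u,v).$$

*Step 2: Many weakly nonlinear pairs.* Put

$$\theta=\frac{\mathbb E\chi(G_1)^2}{C_0}\le1,\qquad a=\frac\theta8\min\Big(1,\frac J{\log c}\Big),\qquad N=\lfloor J/a^2\rfloor\ge\frac J{2a^2}.$$

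Let $\mathbf x$ consist of $N$ independent pairs $(u_i,v_i)$, where $v_i=a\chi(u_i)+w_i$ and $u_i,w_i$ are independent standard normal. Complete it with independent standard normal coordinates; the condition on $p$ ensures $p\ge2N$. Among normal laws, the one with matching moments minimizes the divergence, so

$$J(\mathbf x)\le\mathrm{KL}(\mathrm{law}(\mathbf x)\|\gamma_p)\le Na^2\le J.$$

The mutual information between $\mathbf x$ and a label with at most $c$ values is at most $\log c$. Hence

$$\sum_j\pi_j\,\mathrm{KL}(\mathrm{law}(\mathbf x^{(j)})\|\gamma_p)\le Na^2+\log c.$$

Apply (11) to every pair in every cluster. Divergence from a product measure is at least the sum of the marginal divergences. The defect $\ell_1$ of a pair of coordinates is at most that of the whole vector. Averaging over pairs and clusters gives

$$a\theta\le\sum_j\pi_j\ell_1(\mathbf x^{(j)})+a^2+\frac{\log c}N.$$

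The last two terms are at most $a\theta/8$ and $a\theta/4$. The result follows with $\kappa_0=\theta^2/16$. □

Theorems 1 and 3, together with (4), prove (3). In terms of the number of clusters, they give the following.

**Corollary.** *Let $c^*(J,\varepsilon)$ be the least $c$ such that every predictor of dimension $p>K$ with $J(\mathbf x)\le J$ has a partition into at most $c$ clusters satisfying $\sum_j\pi_j\ell_K(\mathbf x^{(j)})\le\varepsilon$. For $J\ge1$ and $0<\varepsilon<\kappa_0$,*

$$\kappa_0\,J/\varepsilon\le\log c^*(J,\varepsilon)\le C_K\,J/\varepsilon.$$

## 3. Extension to arbitrary links for log-concave predictors

To dispense with smoothness of the link, we need the conditional expectation in (2) itself. Define

$$\ell_K^*(\mathbf x)=\sup\big\|\mathbb E(b'\mathbf z\mid U'\mathbf z)\big\|_{L^2},$$

with $U\in\mathcal U_K$, $|b|=1$ and $U'b=0$. This defect tests linearity against all square integrable functions of the indices. The Cauchy–Schwarz inequality gives $\ell_1\le\ell_K^*$.

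### 3.1. Population version

**Lemma 6.** *We have $\ell_K^*\le3\,\tau_{K+1}^{1/4}$.*

**Proof.** Couple $(u,v)=(U'\mathbf z,b'\mathbf z)$ with a standard normal $(\tilde u,\tilde v)$ so that they agree outside an event $A$ of probability at most $\tau=\tau_{K+1}$. As $\mathbb Ev^2=\mathbb E\tilde v^2$, we have $\mathbb E[v^2\mathbb I_A]=\mathbb E[\tilde v^2\mathbb I_A]\le\sqrt{3\tau}$.

Put $m(u)=\mathbb E(v\mid u)$ and $q=\mathbb P(A\mid\tilde u)$. Since $\mathbb E(\tilde v\,\mathbb I_{A^c}\mid\tilde u)$ is a conditional covariance, its absolute value is at most $\sqrt{q(1-q)}$. Also $\mathbb E[m(\tilde u)^2(1-q)]\le\|m(u)\|_2^2$. Thus

$$\|m(u)\|_2^2=\mathbb E[v\,m(u)\mathbb I_A]+\mathbb E[\tilde v\,m(\tilde u)\mathbb I_{A^c}]\le\big((3\tau)^{1/4}+\tau^{1/2}\big)\|m(u)\|_2.\qquad\square$$

Total variation cannot replace $\Delta_d$ in Theorem 1. Indeed, condition $G_p$ on the event that its first coordinate satisfies $\cos(\omega x_1)>0$, and let $\omega\to\infty$. The negentropy stays bounded. For fixed $c$, any cluster of mass at least $1/(2c)$ has variance bounded below along $x_1$, while it is supported on ever finer stripes. Its defect $\tau_1$ is therefore at least $1/2-o(1)$.

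Log-concavity excludes this example. We use two known facts, in which $\mathrm{Ent}$ denotes differential entropy.

(F1) A log-concave density on $\mathbb R^d$ with mean zero and identity covariance is bounded by $C_d\exp(-|v|/C_d)$ (Kim & Samworth, 2016).

(F2) For log-concave $\mathbf x$ in $\mathbb R^p$, the quantity $e^{-\mathrm{Ent}(\mathbf x)/p}(\det\Sigma)^{1/(2p)}$ is bounded by an absolute constant. This is the slicing theorem of Klartag and Lehec (2024, inequality (6)).

Since $J(\mathbf x)=\frac12\log\det(2\pi e\Sigma)-\mathrm{Ent}(\mathbf x)$, (F2) says that $J(\mathbf x)\le Cp$.

**Theorem 4.** *Let $\mathbf x$ have a log-concave density, and let $d<p$ and $0<\varepsilon\le1/2$. There is a Borel partition into at most*

$$\exp\big(C_d(1+J(\mathbf x))\,\varepsilon^{-2}\log(1/\varepsilon)\big)$$

*clusters such that $\sum_j\pi_j\tau_d(\mathbf x^{(j)})\le\varepsilon$. In particular, if $p\ge K+2$, at most $\exp(C(K,\varepsilon)\,p)$ clusters suffice for $\sum_j\pi_j\ell_K^*(\mathbf x^{(j)})\le\varepsilon$.*

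**Proof.** We repeatedly reveal a noisy version of a badly behaved projection. Noisy observation preserves log-concavity, as in stochastic localization (Eldan, 2020).

*Step 1: One split.* Standardize the cluster to be split. Choose $U\in\mathcal U_d$ such that $u=U'\mathbf z$ satisfies $\mathrm{TV}(u,G_d)\ge\tau_d(\mathbf z)/2$. For $0<s\le1/2$, put $Y=u+sG_d$. Round each coordinate of $Y$ to the nearest point of $s^2\mathbb Z\cap[-s^{-2},s^{-2}]$, and call the result $Y^*$.

The label $Y^*$ takes at most $(3s^{-4})^d$ values. By (F1), $Y$ has bounded fourth moments, so $\mathbb E|Y-Y^*|^2\le C_ds^4$. The rounding cells are convex. By Prékopa's theorem, the conditional probability of each cell is a log-concave function of $\mathbf z$. The new clusters are therefore log-concave.

*Step 2: Decrease of negentropy.* Writing $I$ for mutual information,

$$J(\mathbf z)-\mathbb E\,J(\mathbf z\mid Y^*)=-\tfrac12\mathbb E\log\det\mathbb V(\mathbf z\mid Y^*)-I(\mathbf z;Y^*).\tag{12}$$

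The matrix $S=\mathbb E\,\mathbb V(\mathbf z\mid Y^*)$ satisfies $S\preceq I_p$ and

$$\mathrm{tr}(U'SU)\le\mathbb E|u-Y^*|^2\le ds^2(1+C_ds)^2.$$

Fischer's inequality and the inequality of arithmetic and geometric means give $\det S\le(\mathrm{tr}(U'SU)/d)^d$. By concavity of $\log\det$, the first term on the right of (12) is at least $d\log(1/s)-C_ds$. For the second term,

$$I(\mathbf z;Y^*)\le\mathrm{Ent}(Y)-\mathrm{Ent}(sG_d)=d\log(1/s)+\frac{ds^2}2-\mathrm{KL}(\mathrm{law}(Y)\|\gamma_d).$$

The density of $u$ is unimodal on each line, so its variation along a line is at most twice its supremum there. By (F1), translating it by $v$ changes it by at most $C_d|v|$ in $L^1$. Hence $\mathrm{TV}(u,Y)\le C_ds$. Pinsker's inequality now gives

$$J(\mathbf z)-\mathbb E\,J(\mathbf z\mid Y^*)\ge\tfrac12\tau_d(\mathbf z)^2-A_ds$$

for a constant $A_d\ge1$.

*Step 3: Iteration.* Take $s=\varepsilon^2/(16A_d)$, and split every cluster in each of $T=\lceil16(1+J(\mathbf x))/\varepsilon^2\rceil$ rounds. The average negentropy remains nonnegative. At the start of some round, we must therefore have

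$$\tfrac12\sum_j\pi_j\tau_d(\mathbf x^{(j)})^2\le\frac{J(\mathbf x)}T+A_ds\le\frac{\varepsilon^2}8.$$

At that point the average of $\tau_d$ is at most $\varepsilon/2$, and there are at most $(3s^{-4})^{dT}$ clusters. Lemma 4 turns them into a partition. The last assertion follows from Lemma 6, Jensen's inequality and (F2). □

### 3.2. Optimal number of clusters

**Proposition 2.** *There is an absolute constant $\kappa_1>0$ such that, for $\mathbf x$ uniform on $[-1,1]^p$ with $p\ge2$, every label with at most $e^{\kappa_1p}$ values satisfies $\sum_j\pi_j\ell_1(\mathbf x^{(j)})\ge\kappa_1$.*

**Proof.** For the standardized uniform law on the square,

$$\mathbb E[(z_1-2z_2)(2z_1+z_2)^3]=-36/5.$$

The two linear forms are orthogonal, and the cubic is Lipschitz on bounded sets. By Pinsker's inequality and continuity of moments, there is $k_1>0$ such that every law on the square with divergence at most $k_1$ from the uniform law has $\ell_1\ge k_1$.

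Form $N=\lfloor p/2\rfloor\ge p/3$ disjoint pairs of coordinates. For a label with $c$ values, the sum of the divergences of these pairs has average at most $\log c$. If $\log c\le k_1N/2$, Markov's inequality shows that clusters of total mass at least $1/2$ contain a pair with divergence at most $k_1$. Take $\kappa_1=k_1/6$. □

As $\ell_1\le\ell_K^*$, the worst-case number of clusters for log-concave predictors is $e^{\Theta(p)}$ at every fixed accuracy below $\kappa_1$.

## 4. Pooling the clusters

Theorem 2 measures errors in the metric of each cluster. Pooling requires a common metric, in which a thin cluster can amplify the error. We handle this with a different criterion, for bounded negentropy.

### 4.1. Sample version

Let $\mathcal F$ be the class of functions $F(x)=\varphi(U'x)$, where $U\in\mathcal U_K$ and $\varphi$ is $C^2$ with $|\varphi|,|\nabla\varphi|,\|\nabla^2\varphi\|\le1$. For a random vector $\zeta$ with nonsingular covariance, put

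$$\mathrm{err}_F(\zeta)=\big|\mathbb V(\zeta)^{-1}\mathrm{Cov}(\zeta,F(\zeta))-\mathbb E\nabla F(\zeta)\big|.$$

This vanishes for normal $\zeta$, by Stein's identity.

Split the sample into a discarded part, indexed by $0$, and any number of clusters with nonsingular covariance. Choose the split that minimizes

$$\Gamma=\hat\pi_0+\sup_{F\in\mathcal F}\sum_{j\ge1}\hat\pi_j\,\mathrm{err}_F(\hat{\mathbf x}^{(j)})+\sum_{j\ge1}\hat\pi_j\big(\mathrm{tr}(\hat\Sigma_j^{-1})/n_j\big)^{1/2}.$$

Again the responses are not used. With $\hat v_{jh}$ as in (10), put $\hat b_h=\sum_{j\ge1}\hat\pi_j\hat v_{jh}$. Let $\hat E$ be spanned by the $K$ leading eigenvectors of $\sum_h\hat b_h\hat b_h'$.

### 4.2. Asymptotic theory

(A3) $J(\mathbf x)\le J$, and the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$.

(A4) The $H$ slices are fixed. With the normalization $B'B=I_K$, each $\varphi_h$ is $C^2$, with gradient and Hessian bounded by $L\ge1$.

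(A5) The vectors $a_h=\mathbb E\nabla\varphi_h(B'\mathbf x)$ satisfy $\sum_ha_ha_h'\succeq\lambda_0I_K$ for some $\lambda_0>0$.

The vectors $Ba_h$ are average derivatives (Härdle & Stoker, 1989). For a normal predictor, (A5) is the usual condition that SIR recovers all of $E$.

**Theorem 5.** *Fix $K,H,J,\Lambda,L,\lambda_0$. As $n/p\to\infty$, uniformly over the models satisfying* (A1), (A3) *and* (A4),

$$\max_h\mathbb E|\hat b_h-Ba_h|\to0.$$

*If* (A5) *also holds, the difference between the orthogonal projectors onto $\hat E$ and $E$ tends to zero in operator norm, uniformly in probability.*

The population ingredient is the following statement, proved in the Appendix.

**Proposition 3.** *Assume* (A3), *and let $0<\varepsilon<1$. There are $A=A(K,J,\Lambda,\varepsilon)$ and a label with values $0,\dots,N$ such that $\pi_0\le\varepsilon$ and*

$$\sup_{F\in\mathcal F}\sum_{j\ge1}\pi_j\,\mathrm{err}_F(\mathbf x^{(j)})\le\varepsilon.$$

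*Each cluster $j\ge1$ has mass at least $1/A$, and density at most $A$ times that of $\mathcal N(\mu,\Sigma)$.*

**Proof of Theorem 5.** By translation invariance, take $\mu=0$. Label the sample according to Proposition 3. There are at most $A$ retained clusters. Their one-dimensional projections have uniformly bounded densities, so their covariance eigenvalues are bounded below. They also satisfy (6) after multiplication by a constant.

For unit vectors $b$, the functions $b'x$, $(b'x)^2/2$, $(b'x)F(x)$ and $b'\nabla F(x)$ are, up to additive constants, test functions for $D_{K+1}$. Lemma 5 thus gives convergence, uniformly in $F$, of all the empirical moments that enter $\mathrm{err}_F$. The last term of $\Gamma$ is $O_P(\sqrt{p/n})$.

This split therefore has $\Gamma\le2\varepsilon+o_P(1)$, uniformly over the models. Discarding the whole sample gives $\Gamma=1$, and $\varepsilon$ is arbitrary. Hence $\mathbb E\min\Gamma\to0$.

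For the selected split, condition on the predictors. The covariance of $\hat v_{jh}$ has trace at most $\mathrm{tr}(\hat\Sigma_j^{-1})/n_j$, and $\varphi_h(B'x)/L$ belongs to $\mathcal F$. Consequently,

$$\mathbb E\Big|\hat b_h-\frac1n\sum_{i=1}^nB\nabla\varphi_h(B'\mathbf x_i)\Big|\le L\,\mathbb E\min\Gamma.$$

The empirical average is within $L/\sqrt n$ of $Ba_h$ in expectation, which proves the first assertion. Under (A5), the matrix $B(\sum_ha_ha_h')B'$ has range $E$ and eigengap at least $\lambda_0$. The second assertion follows from the Davis–Kahan theorem. □

## 5. Concluding remarks

For every predictor of finite negentropy, clustering can enforce approximate linearity against Lipschitz functions in all directions at once. The worst-case number of clusters is $\exp(\Theta(J/\varepsilon))$ for $J\ge1$ and small $\varepsilon$, and the upper bound does not involve the dimension. This justifies the premise of cluster-based SIR and also limits it. When $J$ is of order $\log n$ or larger, no partition into at most $n$ cells can guarantee a vanishing defect.

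The results make no claim about $k$-means. Our cells need not be convex or connected, and our sample procedures search over all partitions. Two questions remain open: whether comparable partitions can be computed efficiently, and how fast $J$ may grow in Theorem 5.

## Appendix. Proofs of Lemmas 4 and 5 and Proposition 3

### Proof of Lemma 4

Let $w_j(x)$ be the conditional probability of label $j$. Suppose first that these weights take finitely many values. Divide $[0,1)$ into consecutive intervals of lengths $w_j(x)$. Assign $x$ to cluster $j$ when the fractional part of $t|x|^2$ falls in the $j$th interval.

On a set where the weights are constant, the indicator of cluster $j$ minus $w_j$ equals $\chi(t|x|^2)$, where $\chi$ is bounded, periodic and of mean zero. We claim that, for $F\in L^1(\mathbb R^p)$ and $0\le d<p$, the image of $F(x)\chi(t|x|^2)\,dx$ under $x\mapsto U'x$ tends to zero in total variation as $t\to\infty$, uniformly in $U\in\mathcal U_d$. For $d=0$, this means that its integral tends to zero.

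By approximation in $L^1$, we may take $F$ of class $C^1$ with compact support. Integrate first along a line orthogonal to the columns of $U$, parametrized so that $|x|^2=r^2+\text{constant}$. The part $|r|\le t^{-1/3}$ contributes $O(t^{-1/3})$. On the rest, integration by parts with a bounded primitive of $\chi$ gives $O(t^{-2/3})$. Both bounds are uniform over lines, which proves the claim.

Apply the claim on each level set of the weights, to $f$ multiplied by a bounded continuous function or by a polynomial of degree at most two. The masses converge, and the cluster laws converge in the Wasserstein distance $W_2$. Their projections of dimension $d<p$ converge uniformly in total variation. Uniform approximation of general weights by finitely valued ones gives the same modes of convergence, so a diagonal sequence covers the general case.

The limiting covariances are nonsingular because the clusters have densities. At such laws, $\Delta_d$ is continuous for $W_2$. Finally, $\tau_d$ is the largest total variation distance between corresponding projections of a law and of its moment-matched normal law. These normal laws converge in total variation, so $\tau_d$ converges too. □

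### Proof of Lemma 5

Let $\eta_1$ be the largest deviation between empirical and true probabilities of the sets $\{x:U'x\in Q\}$, where $Q$ is a possibly unbounded coordinate box. These sets are intersections of at most $2d$ half-spaces, so their class has VC dimension at most $C_dp$. Hence $\mathbb E\eta_1\le C_d\sqrt{p/n}$ (Vershynin, 2018, Theorem 8.3.23).

Let $\eta_2$ be the operator norm error of the empirical second moment matrix. By (6), $\mathbb E\eta_2\le C\sqrt{p/n}$ (Vershynin, 2012, Remark 5.40).

For $R\ge1$ and $\psi\in\Psi_d$, let $\psi_R$ be the composition of $\psi$ with the projection onto $[-R,R]^d$. It is bounded by $C_dR^2$ and is $C_dR$-Lipschitz. Approximating it by a step function of mesh $R^{-2}$ bounds its empirical deviation, uniformly in $U$ and $\psi$, by

$$C_d\big(R^{-1}+R^{3d+2}\eta_1\big).$$

The same bound holds for the function $\min(|u|^2,R^2/2)$.

Next, $|\psi-\psi_R|\le4q_R$, where $q_R(u)=|u|^2-\min(|u|^2,R^2/2)$. The true mean of $q_R(U'\zeta)$ is at most $C_d/R$ by (6). The empirical deviation of $|U'\zeta|^2$ is at most $d\eta_2$. Therefore

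$$D_d(\hat\zeta,\zeta)\le C_d\big(R^{-1}+R^{3d+2}\eta_1+\eta_2\big).$$

Take $R=(n/p)^{1/(6d+6)}$. □

### Proof of Proposition 3

Standardization changes the derivative bounds and the errors by factors depending only on $\Lambda$. We may thus assume $\mu=0$ and $\Sigma=I_p$. Let $g$ be the standard normal density, and put

$$\eta=\varepsilon/4,\qquad T=e^{(J+1)/\eta},\qquad q=(f/g)\,\mathbb I\{f\le Tg\}.$$

By Markov's inequality, $\int q\,d\gamma_p\ge1-\eta$. Also $\int q^2d\gamma_p\le T$. Fix $0<\sigma<1$. Below, $C$ depends on $K,T,\eta$, but not on $\sigma$ or $p$.

*Step 1: A subspace of bounded dimension.* This step is a Gaussian junta argument, of the kind used by De, Mossel, and Neeman (2019). Let $\mathcal L$ be the Ornstein–Uhlenbeck generator, and write

$$\|\psi\|_*^2=\int(\psi^2+|\nabla\psi|^2)\,d\gamma_p=\|(1-\mathcal L)^{1/2}\psi\|_{L^2(\gamma_p)}^2.$$

Put $w=(1-\mathcal L)^{-1/2}q$. The matrix $\int\nabla w\,\nabla w'\,d\gamma_p$ has trace at most $T$. Let $V$ be spanned by its eigenvectors with eigenvalue above $\sigma^6$, so that $\dim V\le T\sigma^{-6}$.

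For a subspace $Z\subset V^\perp$ of dimension at most $K$, let $q^Z$ be the Gaussian average of $q$ over the coordinates in $Z$. This averaging commutes with $\mathcal L$. The Gaussian Poincaré inequality in those coordinates gives $\|w-w^Z\|_2^2\le K\sigma^6$. Hence

$$\Big|\int\psi\,(q-q^Z)\,d\gamma_p\Big|\le\sqrt K\,\sigma^3\|\psi\|_*.\tag{13}$$

*Step 2: The clusters.* A subspace used as a subscript denotes orthogonal projection. Put $W=\rho\mathbf x_V+\sigma G_V$, where $\rho=\sqrt{1-\sigma^2}$ and $G_V$ is an independent standard normal vector of $V$.

Let $\mathbb P_0$ be the law under which $\mathbf x\sim\gamma_p$. Under $\mathbb P_0$, we have $\mathbf x_V=\rho W+\sigma\xi$, where $W$, $\xi$ and $\mathbf x_{V^\perp}$ are independent and standard normal.

Take a centered ball of $V$ with normal measure at least $1-\eta/T$. Cut it into $N_0$ cells $Q_j$ of diameter at most $\sigma$, where $N_0$ is bounded in terms of $T,\eta,\sigma$. Cluster $j$ is the event $\{f(\mathbf x)\le Tg(\mathbf x),\ W\in Q_j\}$. Discard it if $\pi_j<\eta\,\mathbb P_0(W\in Q_j)$ or $\pi_j<\eta/N_0$.

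The total mass outside the retained clusters is at most $4\eta$. Each retained cluster has density at most $(TN_0/\eta)g$. Moreover, the law of $(\mathbf x,W)$ in cluster $j$ has density at most $T/\eta$ with respect to $\mathbb P_0(\cdot\mid W\in Q_j)$. Moments in cluster $j$ will carry the subscript $j$.

Pick $t_j\in Q_j$. Let $D$ act as $\sigma$ on $V$ and as the identity on $V^\perp$, and put $\zeta=D^{-1}(\mathbf x-\rho t_j)$. Under $\mathbb P_0(\cdot\mid W\in Q_j)$, the vector $\zeta$ is standard normal plus an independent vector of norm at most one. In cluster $j$, its unit linear forms therefore have densities and fourth moments bounded by $C$. With $m_j=\mathbb E_j\mathbf x_V$, this gives

$$\|\mathbb V_j(\zeta)^{-1}\|\le C,\qquad|m_j-\rho t_j|\le C\sigma.\tag{14}$$

*Step 3: A comparison law.* Fix $F(x)=\varphi(U'x)$ in $\mathcal F$, and let $Z$ be the projection of $\mathrm{Span}(U)$ onto $V^\perp$. Define

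$$\tilde{\mathbb E}_j\psi=\pi_j^{-1}\,\mathbb E_0\big[\psi(\mathbf x)\,q^Z(\mathbf x)\,\mathbb I\{W\in Q_j\}\big].$$

Under this law, $\mathbf x_Z$ is standard normal and independent of $\mathbf x_{Z^\perp}$, which has the same law as in cluster $j$.

Write $U'\mathbf x=u+\nu$, with $u=U'(m_j+\mathbf x_Z)$ and $\nu=U'(\mathbf x_V-m_j)$. Put

$$\alpha_j=\tilde{\mathbb E}_j\nabla\varphi(u),\qquad r_j=F(\mathbf x)-F(m_j)-\alpha_j'U'(\mathbf x-m_j).$$

Taylor's formula gives

$$r_j=\big[\varphi(u)-F(m_j)-\alpha_j'U'\mathbf x_Z\big]+\nu'(\nabla\varphi(u)-\alpha_j)+O(|\nu|^2).$$

Under the comparison law, the first term is uncorrelated with $\mathbf x$, by independence and Gaussian integration by parts. The second is the product of a centered function of $\mathbf x_{Z^\perp}$ and a centered function of $\mathbf x_Z$, so it is uncorrelated with $\mathbf x$ as well. Since $\tilde{\mathbb E}_j|\nu|^4\le C\sigma^4$,

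$$|\widetilde{\mathrm{Cov}}_j(\zeta,r_j)|\le C\sigma^2,\qquad|\tilde{\mathbb E}_j\nabla F-U\alpha_j|\le C\sigma.\tag{15}$$

*Step 4: Back to the clusters.* Suppose that functions $\psi_j$ of $\mathbf x$ satisfy

$$\mathbb E_0\big[\psi_j^2+\sigma^2|\nabla\psi_j|^2\ \big|\ W\in Q_j\big]\le C.$$

We claim that

$$\sum_{j\ge1}\pi_j\,|\mathbb E_j\psi_j-\tilde{\mathbb E}_j\psi_j|\le C\sigma^2.\tag{16}$$

After changing the signs of some $\psi_j$, the sum equals $\int\psi\,(q-q^Z)\,d\gamma_p$, where

$$\psi(\mathbf x)=\mathbb E_0(\Xi\mid\mathbf x),\qquad\Xi=\sum_{j\ge1}\psi_j(\mathbf x)\,\mathbb I\{W\in Q_j\}.$$

The gradient of $\psi$ is the sum of two terms:

$$\nabla\psi=\mathbb E_0\Big(\sum_{j\ge1}\nabla\psi_j\,\mathbb I\{W\in Q_j\}\ \Big|\ \mathbf x\Big)+\frac\rho\sigma\,\mathbb E_0(G_V\Xi\mid\mathbf x).$$

Bessel's inequality gives $|\mathbb E_0(G_V\Xi\mid\mathbf x)|^2\le\mathbb E_0(\Xi^2\mid\mathbf x)$. Thus $\|\psi\|_*\le C/\sigma$, and (13) proves (16).

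We have $|r_j|\le2|U'(\mathbf x-m_j)|$ and $|\nabla r_j|\le2$. For arbitrary unit vectors $b_j$, (16) therefore applies to $b_j'\zeta$, $r_j$, $(b_j'\zeta)r_j$ and $b_j'\nabla F$. The means of these functions are bounded by $C$ under both laws. Together with (15), this yields

$$\sum_{j\ge1}\pi_j|\mathrm{Cov}_j(\zeta,r_j)|\le C\sigma^2,\qquad\sum_{j\ge1}\pi_j|\mathbb E_j\nabla F-U\alpha_j|\le C\sigma.$$

Finally,

$$\mathbb V_j(\mathbf x)^{-1}\mathrm{Cov}_j(\mathbf x,F)-U\alpha_j=D^{-1}\mathbb V_j(\zeta)^{-1}\mathrm{Cov}_j(\zeta,r_j).$$

By (14), $\sum_{j\ge1}\pi_j\,\mathrm{err}_F(\mathbf x^{(j)})\le C\sigma$. The clusters do not depend on $F$, so it remains only to take $\sigma\le\varepsilon/C$. □
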